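# ONE TRAJECTORY IS ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model (MDM) carries only tokens from one round to the next. The main theorem of *Rethinking Reasoning Through Masks* measures what this costs. With depth-$d$ rounds, computing the parity of $n$ bits takes a token budget of $\Omega(n^{1/(d+1)})$, while a model that keeps latent state needs only $\lceil\log_2 n\rceil$ rounds. The original proof rests on Håstad's circuit lower bound, and hence on the switching lemma. We give a short proof that assumes no circuit lower bound. It fixes one popular trajectory, multiplies independent copies of a crude polynomial test for it, and counts the points where the product is nonzero. It needs no random restrictions, no accurate polynomial approximation, and no concentration inequality. It proves every part of the theorem, and the token bound comes out in the stronger form $\Omega(n/(\log n)^{2d})$.

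## 1 INTRODUCTION

"*Ab uno disce omnes.*" (From one, learn them all.)
Virgil

Circuit complexity has become a common way to study what repeated denoising can compute (Svete & Sabharwal, 2026; Jiang et al., 2026; Zhang et al., 2026). Anonymous (2027), which we call the source paper, uses it to compare three kinds of memory: tokens written once, tokens that can be revised, and latent state. Its main result (Theorem 1 there, stated in full as Theorem 8) separates them on parity.

The source proof builds a depth-$(d+2)$ circuit with one branch for every possible history of the tokens. This reduction is short because the difficulty lies in the theorem it then cites (Håstad, 1986). Substituting the easier textbook bound of Razborov (1987) and Smolensky (1987) gives the exponent $1/(2d+4)$, which falls short of $1/(d+1)$. Results on interactive compression give more than enough, but they rely on strengthened switching lemmas or on polynomial approximations with exponentially small error (Chattopadhyay & Santhanam, 2012; Oliveira & Santhanam, 2015). This leaves a question:

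*How little machinery does the full theorem need?*

It needs Razborov's random test with constant error, one triangular matrix, and the pigeonhole principle. The simplification comes from not approximating the model's output at all. We use a polynomial that may miss almost every input of the trajectory it is meant to detect. It only has to be much more likely to be nonzero on those inputs than on the others, and a plain product of independent tests has this property.

Our contribution is this proof. Bounds of the form $n/\mathrm{polylog}(n)$ already follow from the compression literature, and the algebraic ingredients are classical. Section A gives the credits and compares the known routes. Section B contains complete proofs.

## 2 BACKGROUND

An MDM reads an input $x\in\{0,1\}^n$ and works on a **canvas** with $P$ scratch positions and $m$ output positions. Each position holds a mask or a token from a fixed vocabulary $V$. The canvas starts fully masked and is updated for $T$ rounds. In $\mathrm{MDM}_{\mathrm{mono}}$ a written token is permanent. In $\mathrm{MDM}_{\mathrm{rev}}$ any position may change in any round. A **latent-state MDM** (LS-MDM) instead keeps hidden bits at all positions, including those of the input.

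We use the source paper's **fixed-depth $\mathrm{AC}^0$ round model**. Each round is a polynomial-size circuit of fixed depth $d$, with AND and OR gates of unbounded fan-in. The quantities $T$, $P$ and $m$ are polynomially bounded in $n$.

## 3 FIXING A TRAJECTORY

The **trajectory** of an input is the sequence of canvases it produces. Checking that an input follows a given trajectory takes no iteration, because the canvases are known and all rounds can be checked side by side. These inputs therefore form a level set of one small depth-$d$ circuit with many outputs. We call such a set a **cell**.

If the model computes parity, all inputs with the same trajectory have the same parity. The theorem thus reduces to showing that many cells of constant parity are needed to cover the cube.

## 4 COUNTING SURVIVORS

Every cell has a random polynomial test over $\mathbb F_3$, of degree $L=O((\log n)^d)$, that errs with probability at most $1/9$ on each input. Multiply $k$ independent tests, and say that an input **survives** if the product is nonzero there. An input in the cell is at least $8^k$ times as likely to survive as one outside it.

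Low degree limits how unevenly survivors can be placed. Each parity class contains at least as many survivors as the ball of inputs with weight below $n/2-kL$ (Section B.3). For $k\approx n/(25L^2)$, this ball holds at least a $4^{-k}$ fraction of the cube. Among $N$ cells, one holds at least a $1/N$ share of the ball. Comparing its survivors with those of the opposite parity forces $N\ge 8^k4^{-k}=2^k$.

**Theorem 1** (Token budgets and latent rounds)**.** *In the fixed-depth $\mathrm{AC}^0$ round model, a token model that computes parity satisfies*

$$
\begin{aligned}
\mathrm{MDM}_{\mathrm{mono}}:&\quad (P+m)\log(1+T|V|)=\Omega\big(n/(\log n)^{2d}\big),\\
\mathrm{MDM}_{\mathrm{rev}}:&\quad T(P+m)=\Omega\big(n/(\log n)^{2d}\big).
\end{aligned}
$$

*In particular, both budgets are $\Omega(n^{1/(d+1)})$. For an LS-MDM, $P=0$ and $T=\lceil\log_2 n\rceil$ suffice.*

Section B.5 proves this with explicit constants, together with the source paper's lower bound on the number of latent rounds.

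## 5 WHEN EVERY TOKEN IS FINAL

The source paper also studies **answer-faithful** models, which leave scratch positions masked and write only correct output tokens. Its separation for these models (Theorem 3 there) follows from the same covering bound.

**Theorem 2** (Answer-faithful separation)**.** *Let $\mathrm{GPAR}_n(x)_i=x_i\oplus\mathrm{PARITY}_n(x)$ for $1\le i\le n$. In the fixed-depth $\mathrm{AC}^0$ round model, answer-faithful MDMs cannot compute $\mathrm{GPAR}_n$, with or without revision. An LS-MDM computes it with $P=0$ in $\lceil\log_2 n\rceil$ rounds.*

The first written token reveals the parity, so a faithful model would give a cover by only $4Tn$ cells. Section B.6 gives the details.

## 6 DISCUSSION

One covering bound yields both token lower bounds, the lower bound on latent rounds, and the answer-faithful separation. The revision bound is tight up to logarithmic factors, since one rewritable token can accumulate the parity in $n$ rounds. We have not optimized the power of the logarithm, and switching-lemma methods give a smaller one. Like the original theorem, our results concern exact computation with deterministic $\mathrm{AC}^0$ rounds. They do not extend to threshold circuits, which compute parity in one round.

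## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been checked in a proof assistant.

## A RELATED WORK

**Theory of diffusion language models.** The models and the statements reproved here are due to Anonymous (2027). We keep four elementary ideas from that paper: checking a fixed trajectory in parallel, counting trajectories, using a binary XOR tree for the upper bound, and examining the first written token. We replace the appeal to Håstad's theorem. Jiang et al. (2026) and Zhang et al. (2026) prove separations for sampling, and the latter use a covering bound of the same type as our Theorem 3.

**Correlation and compression.** A trajectory can be viewed as the transcript of a protocol in which a shallow circuit compresses its input. Extending Dubrov & Ishai (2006), Chattopadhyay & Santhanam (2012) prove nearly linear communication bounds for parity by connecting compression to correlation. Passing to a single transcript is a standard step in such arguments. The correlation bounds of Impagliazzo et al. (2012) and Håstad (2014) imply a covering bound with a better logarithmic factor than ours, using strengthened switching lemmas. Korten (2026) recovers Håstad's exponent by a top-down argument, based on entropy and an inequality for random projections of dense sets. Chattopadhyay et al. (2026) prove exponentially small two-sided correlation bounds for polynomials by an inductive rewriting of a basis. They too divide the variables into blocks of length about the square of the degree.

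**The closest proof.** Oliveira & Santhanam (2015) obtain compression bounds of $n/(\log n)^{2d+O(1)}$ by the polynomial method, and our proof balances degree against error as theirs does. They turn the whole protocol into a polynomial with exponentially small error, and then prove a degree lower bound in that regime. This requires tests that almost never err, on accepted and rejected inputs alike. Our proof tolerates a product that accepts only an $(8/9)^k$ fraction of one cell. It therefore omits both the two-sided error reduction and the assembly of transcripts into a global approximation, and it ends with one comparison of expectations.

**Supports of polynomials.** Lemma 1 is the construction of Razborov (1987), in the form used by Smolensky (1987). Complementing monomials, as in Lemma 2, is Smolensky's idea, as is the use of Hilbert functions in this subject (Smolensky, 1993). Multiplying an approximation by an auxiliary polynomial appears in Aspnes et al. (1994) and Kopparty & Srinivasan (2018). Lemma 2 is an elementary relative of the closure inequality of Nie & Wang (2015), which Srinivasan (2023) uses to compare the supports of a polynomial on two Hamming layers. We assume none of these results.

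## B FORMAL MODEL AND PROOFS

### B.1 CONVENTIONS

Circuits are nonuniform and may have many outputs. Size and depth count AND and OR gates of unbounded fan-in. Negations and constants are free.

Put $q=P+m$, write $\bot$ for the mask, and encode each symbol of $V\cup\{\bot\}$ by $b_{\mathrm{tok}}=\lceil\log_2(|V|+1)\rceil$ bits. A token model computes

$$z_0=\bot^q,\qquad z_t=F_t(x,z_{t-1})\quad(1\le t\le T),$$

and its answer is the output region of $z_T$. An $\mathrm{LSMDM}_d[T,P,m]_w$ keeps $w$ bits at each of $n+P+m$ positions and computes

$$h_0=E(x),\qquad h_t=F_t(x,h_{t-1}),\qquad \text{answer}=R(x,h_T).$$

In both cases each $F_t$ has depth at most $d$ and size at most $s$, where $1\le s,T\le n^{O(1)}$. The circuits $E$ and $R$ have constant depth and polynomial size.

Polynomials have coefficients in $\mathbb F_3$ and are regarded as functions on $\{0,1\}^n$, with $n\ge1$. Write $\operatorname{supp}p=\{x:p(x)\neq0\}$, and write $|x|$ for Hamming weight. The two **parity classes** are the inputs of even weight and those of odd weight. The only estimate we quote is $\binom bj\le 2^b/\sqrt b$ for $b\ge1$.

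**Definition 1** (Cell)**.** *A $(d,s)$-cell is a set $\{x\in\{0,1\}^n:C(x)=v\}$, where $v$ is a fixed string and $C$ is a circuit of depth at most $d$ and size at most $s$. A cell is pure if it lies within one parity class. Set*

$$L(d,s)=6\,\big(2\lceil\log_3(27s)\rceil\big)^d.$$

### B.2 A RANDOM MEMBERSHIP TEST

**Lemma 1** (Razborov's test)**.** *For every $(d,s)$-cell $S$, there is a random polynomial $p$ of degree at most $L(d,s)$ such that $\Pr[p(x)=\mathbf 1_S(x)]\ge 8/9$ for every $x$.*

*Proof.* For bits $u_j$ and independent uniform coefficients $c_{ij}\in\mathbb F_3$, consider

$$\prod_{i=1}^{r}\Big(1-\Big(\sum_j c_{ij}u_j\Big)^2\Big).$$

If all the bits are zero, this equals $1$. Otherwise the $r$ sums are independent and uniform, so it equals $0$ with probability $1-3^{-r}$. Writing negation as $1-u$, we can thus simulate any AND or OR gate with degree $2r$ and error at most $3^{-r}$.

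Do this at every gate of $C$, with $r=\lceil\log_3(27s)\rceil$. The condition $C(x)=v$ is one further AND of outputs and negated outputs, for which we use three factors. The composed polynomial has degree at most $L(d,s)$. It is correct at $x$ whenever each gate's polynomial is correct on that gate's true input values. This fails with probability at most $s3^{-r}+1/27<1/9$. □

### B.3 SUPPORT COMPARISON

**Lemma 2** (Ball versus parity class)**.** *Let $p$ have degree at most $D$, let $B=\{a\in\{0,1\}^n:|a|<n/2-D\}$, and let $H$ be either parity class. Then*

$$|B\cap\operatorname{supp}p|\le|H\cap\operatorname{supp}p|.$$

*Proof.* For each $a\in B\cap\operatorname{supp}p$, put

$$f_a(x)=p(x)\prod_{i:\,a_i=1}x_i.$$

Then $f_a(a)\ne0$, while $f_a(a')=0$ whenever $a'\ne a$ and $|a'|\le|a|$. When the points are ordered by weight, the matrix $(f_a(a'))$ is triangular with nonzero diagonal. So the $f_a$ span a space $W$ of dimension $|B\cap\operatorname{supp}p|$. It suffices to show that restriction to $H\cap\operatorname{supp}p$ is injective on $W$.

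Suppose $f\in W$ vanishes there. Since $f$ is a multiple of $p$, it vanishes on all of $H$. In the variables $y_i=1-2x_i\in\{1,-1\}$, this gives

$$f=\pm\, y_1\cdots y_n\, f,$$

with a sign depending only on $H$. Expand both sides in the basis of multilinear monomials in $y$. On the left, every monomial has degree below $n/2$, by the choice of $B$. Multiplication by $y_1\cdots y_n$ replaces each monomial by its complement, so on the right every monomial has degree above $n/2$. Hence $f=0$. □

### B.4 THE COVERING BOUND

**Theorem 3** (Covering by pure cells)**.** *If $N$ pure $(d,s)$-cells cover $\{0,1\}^n$, then*

$$\log_2N\ge\frac{n}{25\,L(d,s)^2}.$$

*Proof.* Put $L=L(d,s)\ge6$ and $k=\lfloor n/(25L^2)\rfloor$. We show that $N\ge2^{k+1}$. Both parities occur, so $N\ge2$ and we may assume $k\ge1$.

Let $B=\{a:|a|<n/2-kL\}$. To estimate its size, divide the coordinates into $k$ blocks, each of length at least $25L^2$. A uniform block of length $b$ has weight within $L$ of $b/2$ with probability at most $(2L+1)/\sqrt b\le1/2$. By symmetry, its weight is below $b/2-L$ with probability at least $1/4$. If this happens in every block, the input lies in $B$. Thus $|B|\ge4^{-k}2^n$.

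Some cell $S$ contains at least $|B|/N$ points of $B$. Let $H$ be the parity class disjoint from $S$, and let $p$ be the product of $k$ independent tests for $S$ from Lemma 1. Its degree is at most $kL$. Each point of $S$ lies in $\operatorname{supp}p$ with probability at least $(8/9)^k$, and each point of $H$ does so with probability at most $(1/9)^k$. Taking expectations in Lemma 2 gives

$$
\Big(\frac89\Big)^k\,\frac{4^{-k}2^n}{N}
\;\le\;\mathbb E\,|B\cap\operatorname{supp}p|
\;\le\;\mathbb E\,|H\cap\operatorname{supp}p|
\;\le\;\Big(\frac19\Big)^k\,2^{n-1}.
$$

This rearranges to $N\ge2^{k+1}$. □

### B.5 TOKEN BUDGETS AND LATENT ROUNDS

**Theorem 4** (Full form of Theorem 1)**.** *Let*

$$\Lambda=\frac{n}{25\,L(d,Ts)^2}=\Omega\Big(\frac n{(\log n)^{2d}}\Big).$$

1. *An $\mathrm{MDM}_{\mathrm{mono}}$ computing $\mathrm{PARITY}_n$ has $(P+m)\log_2(1+T|V|)\ge\Lambda$.*
2. *An $\mathrm{MDM}_{\mathrm{rev}}$ computing $\mathrm{PARITY}_n$ has $T(P+m)\,b_{\mathrm{tok}}\ge\Lambda$.*
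3. *$\mathrm{PARITY}_n\in\mathrm{LSMDM}_2[\lceil\log_2n\rceil,0,1]_1$.*
4. *An $\mathrm{LSMDM}_d[T,P,m]_w$ computing $\mathrm{PARITY}_n$ has $Td=\Omega(\log n/\log\log n)$.*

The source paper's Theorem 8 has $c_dn^{1/(d+1)}-O(\log n)$ in place of $\Lambda$, for a sufficiently small constant $c_d>0$. For every $d\ge1$, $\Lambda$ is asymptotically larger. In the degenerate case $d=0$, both are linear in $n$.

*Proof.* Fix a trajectory $(z_0,\dots,z_T)$ that occurs. The inputs that follow it are exactly those satisfying

$$F_t(x,z_{t-1})=z_t\qquad\text{for all }1\le t\le T.$$

With the canvases hard-wired, these $T$ circuits read only $x$, so they define a $(d,Ts)$-cell. The cell is pure because $z_T$ contains the answer. These cells cover the cube, so by Theorem 3 at least $2^\Lambda$ trajectories occur.

Without revision, the history of a position is either "never written" or a writing time and a token. There are therefore at most $(1+T|V|)^q$ trajectories. With revision, a trajectory is described by $Tq\,b_{\mathrm{tok}}$ bits. This proves claims 1 and 2.

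For claim 3, initialize the latent bits to $u_i=x_i$ for $1\le i\le n$. In each round, simultaneously replace every $u_i$ by $u_{2i-1}\oplus u_{2i}$, reading $u_j$ as $0$ for $j>n$. This takes depth two and size $O(n)$. After $t$ rounds, $u_i$ is the parity of the input bits $x_j$ with $(i-1)2^t<j\le i2^t$. Read out $u_1$ after $\lceil\log_2n\rceil$ rounds.

For claim 4, compose $E$, the $T$ rounds, and $R$ into one circuit of depth $\Delta=Td+O(1)$ and size $s'=n^{O(1)}$. The two parity classes are then pure $(\Delta,s')$-cells. Theorem 3 holds for every depth, and with $N=2$ it gives

$$n\le25\,L(\Delta,s')^2=900\,\big(O(\log n)\big)^{2\Delta}.$$

Taking logarithms yields $\Delta=\Omega(\log n/\log\log n)$, and hence the same bound for $Td$. □

### B.6 THE FIRST WRITTEN TOKEN

*Proof of Theorem 2.* Suppose an answer-faithful model computes $\mathrm{GPAR}_n$. For each round $t$, output position $i$, and pair of bits $\alpha,\beta$, consider the inputs satisfying

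$$F_j(x,\bot^q)=\bot^q\ \text{ for all }j<t,\qquad F_t(x,\bot^q)_i=\alpha,\qquad x_i=\beta.$$

They form a $(d,Ts)$-cell. On each of them the model writes $\alpha$ at position $i$ in round $t$, so faithfulness forces the parity to be $\alpha\oplus\beta$. Every input has a first round in which a token is written. These $4Tn$ pure cells therefore cover the cube, and Theorem 3 gives

$$\log_2(4Tn)\ge\Lambda=\Omega\big(n/(\log n)^{2d}\big).$$

This is false for polynomial $T$ and large $n$.

For the upper bound, run the latent computation of Theorem 4(3) and read out $x_i\oplus u_1$ at output position $i$. □
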